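\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asp}[theorem]{Assumption}
\newdefinition{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\bm x}
\newcommand{\xb}{\bar{\bm x}}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\uu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\ww}{\bm w}
\newcommand{\bmu}{\bm\mu}
\newcommand{\hmu}{\hat{\bm\mu}}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\hS}{\hat{\bm\Sigma}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}

\begin{document}
\begin{frontmatter}

\title{Exact Cardinality-constrained Distributionally Robust Portfolio
Optimization in Quasi-polynomial Time for Sampled Factor Markets}
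\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper analyzes the cost of exactly solving the cardinality-constrained
distributionally robust portfolio model whose ambiguity set is built from the
sample moments of $M>N$ observations of $N$ assets. We assume a strictly
increasing piecewise-linear utility, bounded moments, independent idiosyncratic
noise with smooth light-tailed densities, and market risk that no long-only
portfolio can remove. Suppose that the covariance of the systematic returns is,
off the diagonal, within $\rho$ of a matrix of rank $r$. For any cardinality and
any polynomially bounded regularization weight, our algorithm then finds a
certified global optimum in $\exp((1+r+M\rho^2)\log^{O(1)}M)$ steps with high
probability. For a factor market with fixed $r$ this is quasi-polynomial,
although the sample covariance matrix has full rank and no noise is added to the
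data. In contrast, the existing cutting-plane algorithm needs
$\exp(N^{1/2-o(1)})$ iterations on a one-factor market. Under the randomized
exponential time hypothesis, the powers of $r$ and $M\rho^2$ in our exponent
cannot be lowered. The main tool is an isolation inequality that bounds the
metric entropy of the near-optimal set of an arbitrary objective under a random
linear perturbation.
\end{abstract}

\begin{keyword}
Portfolio optimization \sep Distributionally robust optimization \sep
Cardinality constraint \sep Average-case complexity \sep Isolation lemma
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

The inputs of a portfolio optimization model are estimated from a finite history
of returns. \citet{DY10} protect the investor from estimation error by
minimizing the worst expected loss over all distributions whose first two
moments are close to the sample moments. \citet{KTN23} added a bound $k$ on the
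number of assets held. They solved the resulting model with a cutting-plane
algorithm based on that of \citet{BC22}, and used matrix completion to generate
each cut from a problem whose size depends on $k$ but not on the number $N$ of
assets. They proved that the number of cuts is finite. In their experiments it
ranged from five to more than sixteen thousand, and several instances remained
unsolved. This raises the question of whether the instances that arise from
data are intrinsically hard.

In the worst case, cardinality-constrained portfolio selection is NP-hard
\citep{Bie96}, even for equal weights and a single factor \citep{Gon26}. Safe
screening rules \citep{WITG26} reduce the size of practical instances.
Guarantees on running time usually require exact structure. \citet{BCh24} gave
an approximation scheme for covariance matrices that are diagonal plus fixed
rank, and \citet{FG26} obtained exact solutions with high probability for
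indicator problems with a banded matrix and a random linear term. A sample
covariance matrix has neither structure. Even in a factor market, it contains a
dense error matrix of full rank.

Dense errors can be handled approximately by sparse sampling
\citep{Pis81,AKK99,Bar18}. The cost of an additive error $\alpha$ is governed by
the cover number of the matrix \citep{ALSV13,ALS14}, which is
$N^{O(\log N/\alpha^2)}$ for bounded entries. Smoothed analysis \citep{ST04}
turns approximate solutions into exact ones through the isolation lemma
\citep{MVV87,BV06}. However, that lemma requires an accuracy that is
polynomially finer than the noise, and at such an accuracy the cover is
exponentially large. Larger near-optimal sets have been counted for random
integer linear programs \citep{DDM23,BDHT23}, and \citet{CR24} bounded their
packing numbers in narrow windows for many random problems.

We show that an accuracy comparable to the noise is enough, if it is used at
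every scale. Within distance $R$ of a given portfolio, one cover of accuracy
$\alpha$ describes the risk with error $O(\alpha R^2)$. On the other hand, noise
of size $1/\phi$ in the mean makes it cost about $R^2/\phi$ to spread a rich
family of portfolios over distance $R$. Both quantities are quadratic in $R$, so
a single $\alpha$ slightly below $1/\phi$ allows us to halve $R$ repeatedly. With
$M$ observations, the errors in the mean and in the covariance are both of order
$M^{-1/2}$. The error in the mean therefore removes most of the difficulty
created by the error in the covariance.

We obtain four results.
\begin{itemize}
\item We solve the model of \citet{KTN23} exactly, for every $k$, in
quasi-polynomial time with high probability when the data come from a factor
market with a fixed number of factors and the regularization weight is
polynomially bounded (Theorem~\ref{thm:main}). We need
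Assumptions~\ref{asp:model} and~\ref{asp:market}, which include smooth
independent idiosyncratic noise and undiversifiable market risk. The factor
returns need not be random, and the algorithm does not estimate the factors.
\item For covariance matrices with bounded entries and undiversifiable risk, and
without any factor structure, we bound the smoothed cost of exact optimization
in terms of the cover number at nearly the noise level
(Theorem~\ref{thm:smooth}).
\item We extend the isolation lemma to arbitrary optimality gaps, for any finite
feasible set and any objective whose linear term has a log-Lipschitz density
(Theorem~\ref{thm:iso}).
\item We show that the cutting-plane algorithm needs $\exp(N^{1/2-o(1)})$
iterations on a one-factor market (Theorem~\ref{thm:cpa}). Under the randomized
exponential time hypothesis, our dependence on the market is essentially
optimal (Theorem~\ref{thm:eth}).
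\end{itemize}
These results are asymptotic. The powers of the logarithms are large, and we
make no claim of practical speed.

Section~\ref{sec:form} describes the models and states the main theorem.
Section~\ref{sec:iso} proves the isolation inequality. Section~\ref{sec:alg}
develops an algorithm for a discretized problem, and Section~\ref{sec:exact}
uses it to solve the portfolio problem. Section~\ref{sec:lower} contains the
lower bounds, and Section~\ref{sec:concl} discusses open questions.

\paragraph*{Notation}
We write $[N]=\{1,\dots,N\}$. For $I\subseteq[N]$, the vector $\vv_I$ agrees
with $\vv$ on $I$ and vanishes elsewhere. Distances are $\ell_1$-distances
unless stated otherwise. A set is \emph{$\theta$-separated} if its points are
pairwise at $\ell_\infty$-distance at least $\theta$, and $P_\theta(\cS)$ is the
largest size of a $\theta$-separated subset of $\cS$. Implicit constants depend
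only on the constants $C_0$ and $C_1$ introduced below. A \emph{step} is an
arithmetic operation, a comparison, an evaluation of the objective, or the
solution of a convex portfolio problem on a prescribed set of assets.

\section{Problem formulation}\label{sec:form}

This section introduces the optimization model, the model of the data, and the
discrete problem on which our algorithm operates.

\subsection{Portfolio optimization model}

Let $\cX=\{\x\in\R^N\mid \bm1^\top\x=1,\ \x\ge\bm0\}$. The observed returns
$\bm\xi_1,\dots,\bm\xi_M$ have sample moments
\[
\hmu=\frac1M\sum_{m\in[M]}\bm\xi_m,\qquad
\hS=\frac1M\sum_{m\in[M]}(\bm\xi_m-\hmu)(\bm\xi_m-\hmu)^\top .
\]
For $\hS\succ\bm O$, the ambiguity set $\mathcal D$ of \citet{DY10} consists of
the distributions of random vectors $\bm\xi\in\R^N$ with
\[
(\E\bm\xi-\hmu)^\top\hS^{-1}(\E\bm\xi-\hmu)\le\kappa_1,\qquad
\E(\bm\xi-\hmu)(\bm\xi-\hmu)^\top\preceq\kappa_2\hS .
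\]
The utility of a return $y$ is $u(y)=\min_{\ell\in[L]}\{a^{(\ell)}y+b^{(\ell)}\}$,
and the worst-case loss is $W(\x)=\sup_{\mathcal D}\E[-u(\bm\xi^\top\x)]$. Given
$k\in[N]$ and $\gamma>0$, the model of \citet{KTN23} is
\begin{equation}\label{prob:main}
\text{minimize}\quad G(\x)=\frac{\|\x\|_2^2}{2\gamma}+W(\x)
\qquad\text{subject to}\quad \x\in\cX,\quad\|\x\|_0\le k .
\end{equation}

\begin{asp}\label{asp:model}
For a constant $C_0\ge2$, we have $1/C_0\le a^{(\ell)}\le C_0$ for all
$\ell\in[L]$, $\kappa_1>0$, and $1\le\kappa_2\le C_0$.
\end{asp}

The following lemma is a version of the projection property of \citet{Pop07}.

\begin{lemma}\label{lem:h}
We have $W(\x)=h(\hmu^\top\x,(\x^\top\hS\x)^{1/2})$ for a convex function
$h:\R^2\to\R$. The function $h(y,\sigma)$ decreases in $y$ at a rate between
$1/C_0$ and $C_0$. For $\sigma\ge0$, it increases in $\sigma$ at a rate between
$\sqrt\kappa/C_0$ and $C_0^{3/2}$, where $\kappa=\min\{\kappa_1,\kappa_2\}$.
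\end{lemma}
\begin{proof}
Let $h(y,\sigma)$ be the supremum of $\E[-u(y+\sigma Y)]$ over random variables
$Y$ with $(\E Y)^2\le\kappa_1$ and $\E Y^2\le\kappa_2$. Put
$\sigma=(\x^\top\hS\x)^{1/2}$. Each distribution in $\mathcal D$ gives such a
variable $Y=(\bm\xi-\hmu)^\top\x/\sigma$. Conversely, each such $Y$ arises from
$\bm\xi=\hmu+Y\hS\x/\sigma$, whose distribution lies in $\mathcal D$ because
$\hS\x\x^\top\hS\preceq\sigma^2\hS$. Convexity, the rates in $y$, and the upper
rate in $\sigma$ hold for each $Y$ and pass to the supremum. The choice
$Y=-\sqrt\kappa$ gives $h(y,\sigma)\ge h(y,0)+\sigma\sqrt\kappa/C_0$, and
convexity then gives the lower rate.
\end{proof}

\subsection{Market model}

We call a matrix $\bS\succeq\bm O$ \emph{$C_0$-admissible} if
$\Sigma_{nn}\le C_0$ for all $n$ and $\x^\top\bS\x\ge1/C_0$ for all $\x\in\cX$.
The second condition holds, for example, if every asset has covariance at least
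$C_0^{-1/2}$ with a market factor of unit variance. We say that $\bS$ has
\emph{type $(r,\rho)$} if some matrix $\bm F$ of rank at most $r$ satisfies
$|\Sigma_{nn'}-F_{nn'}|\le\rho$ for all $n\ne n'$.

\begin{asp}\label{asp:market}
We have $M>N\ge2$ and $\bm\xi_m=\bm\psi_m+\bm\epsilon_m$, where:
\begin{enumerate}
\item[(i)] The systematic returns $\bm\psi_m$ are deterministic. Their sample
mean $\bar{\bm\psi}$ satisfies $\|\bar{\bm\psi}\|_\infty\le C_0$, and their
sample covariance matrix $\bS^\psi$ is $C_0$-admissible.
\item[(ii)] The idiosyncratic returns $\epsilon_{mn}$ are independent, with mean
zero and positive continuously differentiable densities $p_{mn}$. Both
$\epsilon_{mn}$ and $(\log p_{mn})'(\epsilon_{mn})$ have $L^j$-norm at most
$C_0j$ for every $j\ge1$.
\end{enumerate}
\end{asp}

Condition (ii) covers Gaussian and logistic noise whose scale varies over assets
and periods between two positive constants. It implies $\hS\succ\bm O$ almost
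surely. Random systematic returns that are independent of the noise are covered
by conditioning. In an $r$-factor market, $\bm\psi_m=\bmu+\bm B\bm f_m$ with
$\bm f_m\in\R^r$, so $\bS^\psi$ has type $(r,0)$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp:model}, there is a deterministic algorithm that, given
Problem~\eqref{prob:main}, $M$, and $C_0$, always returns a globally optimal
portfolio. Suppose that Assumption~\ref{asp:market} holds and that $\bS^\psi$ has
type $(r,\rho)$. Then, with probability at least $1-1/M$, the algorithm takes at
most
\[
\exp\bigl(O(r\Lambda^3+M\rho^2\Lambda^{23}+\Lambda^{28})\bigr)
\]
steps, where $\Lambda=\log(M^2+1/\gamma)$.
\end{theorem}

The bound does not depend on $k$. Its proof is completed in
Section~\ref{sec:exact}.

\subsection{Lattice problem}

Fix a constant $C_1\ge1$, a grid size $\eta\in(0,1]$, and a size parameter
$U\ge\max\{N,1/\eta\}$. We always take $U$ larger than a suitable constant and
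write $\Lambda=\log U$. Let $\bm t(\x)=\sum_n\bm t_n(x_n)$, where each $\bm t_n$
maps $\eta\Z\cap[-2,2]$ to integer vectors with at most $C_1$ entries, each
bounded by $U$ in absolute value. The \emph{lattice problem} is
\begin{equation}\label{prob:lat}
\begin{aligned}
\text{minimize}\quad&G(\x)=\Psi\bigl(\bmu^\top\x,\ \x^\top\bS\x,\ \bm t(\x)\bigr)\\
\text{subject to}\quad&\x\in(\eta\Z\cap[-2,2])^N,\quad\bm t(\x)\in\mathcal T .
\end{aligned}
\end{equation}
Here $\mathcal T$ is a given set, and $\bS$ is symmetric with entries bounded by
$C_1$. We require the feasible set to be nonempty and contained in the unit
$\ell_1$-ball. The function $\Psi$ decreases in its first argument at a rate
between $1/C_1$ and $C_1$, and is $C_1$-Lipschitz in its second argument. We
denote the optimal value by $G^\star$, and the set of feasible $\x$ with
$G(\x)\le G^\star+\Delta$ by $\cS(\Delta)$.

Two quantities govern the cost of this problem. First, a positive density $p$ on
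$\R^N$ is \emph{$\phi$-regular} if
$p(\y)\le e^{\phi\|\y-\y'\|_1}p(\y')$ for all $\y,\y'$. This property is
inherited by marginal densities, conditional densities, and convolutions.
Second, the \emph{cover number} $K(\bS,\alpha)$ is the least $K$ such that, for
every $I\subseteq[N]$, the set
\[
\{(\bS\vv_I)_{[N]\setminus I}\mid\|\vv\|_1\le1\}
\]
is covered by $K$ closed $\ell_\infty$-balls of radius $\alpha/2$. This is a
variant of the cover number of \citet{ALS14} that ignores the diagonal. The next
bound follows from standard volume and sampling arguments \citep{Pis81}.

\begin{lemma}\label{lem:cover}
If $\bS$ has type $(r,\rho)$ and entries bounded by $C_1$, then for
$0<\alpha\le1$,
\[
\log K(\bS,\alpha)=O\bigl(r\log(2/\alpha)+(1+\rho^2/\alpha^2)\log^2(2N)\bigr).
\]
\end{lemma}
\begin{proof}
The proof is in \ref{app:cover}.
\end{proof}

\section{Isolation inequality}\label{sec:iso}

The isolation lemma describes the gaps for which the near-optimal set is a
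single point. We need to know how this set grows beyond that range.

\begin{theorem}\label{thm:iso}
Let $X$ be a finite nonempty subset of the unit $\ell_1$-ball of $\R^N$, let
$c:X\to\R$ be arbitrary, and let $\bmu$ have a $\phi$-regular density $p$. Let
$X_\Delta(\bmu)$ be the set of points at which $\bmu^\top\x-c(\x)$ is within
$\Delta$ of its maximum over $X$. Then, for all $\Delta,\theta>0$,
\[
\E\,P_\theta(X_\Delta(\bmu))\le
2\exp\left(\frac{4\sqrt{2\phi\Delta\log(4N)}}{\theta}\right).
\]
\end{theorem}

The integral in the proof is the Wills functional \citep{Vit96}, and the
quadratic regularization follows the infimal convolution idea of \citet{Mau91}.

\begin{proof}
Let $b=\sqrt{2\log(4N)}$, $\lambda=(2b/\theta)\sqrt{\Delta/\phi}$, and
$\tau=\lambda\theta/(2b)$. Let $g$ be the density of
$\mathcal N(\bm0,\tau^2\bm I)$. For $\y\in\R^N$, let $\x(\y)$ maximize
$\y^\top\x-c(\x)-\lambda\|\x\|_2^2/2$ over $X$, with ties broken in a fixed
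order. Every $\x\in X_\Delta(\bmu)$ satisfies
\begin{align*}
\bmu^\top\x-c(\x)&\ge\bmu^\top\x(\y)-c(\x(\y))-\Delta,\\
\y^\top\x(\y)-c(\x(\y))-\tfrac\lambda2\|\x(\y)\|_2^2
&\ge\y^\top\x-c(\x)-\tfrac\lambda2\|\x\|_2^2 .
\end{align*}
Adding these inequalities eliminates $c$, and completing squares gives
\[
\|\y-\bmu-\lambda\x\|_2^2\ge\|\y-\bmu-\lambda\x(\y)\|_2^2-2\lambda\Delta .
\]
As $\x$ ranges over a $\theta$-separated set, the open cubes with centers
$\bmu+\lambda\x$ and half-side $b\tau$ are disjoint. The translate of $g$ to the
center of such a cube gives it mass at least $1-2Ne^{-b^2/2}=1/2$. Hence
\[
\frac{P_\theta(X_\Delta(\bmu))}2
\le\int\max_{\x\in X_\Delta(\bmu)}g(\y-\bmu-\lambda\x)\,d\y
\le e^{\lambda\Delta/\tau^2}\int g(\y-\bmu-\lambda\x(\y))\,d\y .
\]
Since $\x(\y)$ does not depend on $\bmu$, the last integral has expectation
\[
\int(p*g)(\y-\lambda\x(\y))\,d\y\le e^{\lambda\phi}\int(p*g)(\y)\,d\y
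=e^{\lambda\phi}.
\]
Finally, $\lambda\Delta/\tau^2+\lambda\phi=4b\sqrt{\phi\Delta}/\theta$.
\end{proof}

In Problem~\eqref{prob:lat}, the random vector enters nonlinearly. We reduce to
the linear case one level set at a time.

\begin{corollary}\label{cor:iso}
If $\bmu$ has a $\phi$-regular density in Problem~\eqref{prob:lat}, then for all
$\Delta,\theta,V>0$,
\[
\E\bigl[P_\theta(\cS(\Delta))\,\mathbf 1\{\|\bmu\|_\infty\le V\}\bigr]
\le O(1+V/\Delta)\exp\bigl(O(\sqrt{\phi\Delta\log(4N)}/\theta)\bigr).
\]
\end{corollary}
\begin{proof}
For $w\in\Delta\Z$ and feasible $\x$, define $c_w(\x)$ by
$\Psi(c_w(\x),\x^\top\bS\x,\bm t(\x))=w$. This function does not depend on
$\bmu$. Given $\bmu$, choose $w$ with $G^\star+\Delta\le w<G^\star+2\Delta$.
Then $\bmu^\top\x-c_w(\x)$ is at most $2C_1\Delta$ on the feasible set and is
nonnegative on $\cS(\Delta)$. Thus $\cS(\Delta)\subseteq X_{2C_1\Delta}(\bmu)$
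for $c=c_w$. If $\|\bmu\|_\infty\le V$, then $G^\star$ is within $C_1V$ of its
value at $\bmu=\bm0$, so $w$ lies in a fixed set of $O(1+V/\Delta)$ numbers. We
sum the bound of Theorem~\ref{thm:iso} over this set.
\end{proof}

\section{List-refinement algorithm}\label{sec:alg}

Our algorithm for Problem~\eqref{prob:lat} keeps a list of centers such that
every near-optimal point is within distance $R$ of a center, and it repeatedly
halves $R$. Let $1\le\phi\le U$. For a large constant $C_2\le U$, chosen in
\ref{app:lat}, we set
\begin{equation}\label{eq:param}
\alpha=\frac1{C_2\phi\Lambda^8},\qquad s=\lceil C_2\Lambda^3\rceil,\qquad
\Delta_R=6C_1\alpha R^2 .
\end{equation}

\subsection{Interchangeable partial solutions}

Fix a center $\xb\in\eta\Z^N$ with $\|\xb\|_1\le1$ and a radius
$R\in[\eta/2,1]$. Let $\cV_I$ be the set of $\vv\in\eta\Z^N$ that are supported
on $I$ and satisfy $\|\vv\|_1\le R$. Write
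$\varrho(\vv)=(\xb+\vv)^\top\bS(\xb+\vv)$. We call $\vv,\vv'\in\cV_I$
\emph{interchangeable on $I$} if
\begin{enumerate}
\item[(a)] $\|\vv\|_1=\|\vv'\|_1$ and $\bm t(\xb+\vv)=\bm t(\xb+\vv')$;
\item[(b)] $|\bmu^\top(\vv-\vv')|\le\alpha R^2/N$ and
$|\varrho(\vv)-\varrho(\vv')|\le\alpha R^2/N$;
\item[(c)] $|(\bS(\vv-\vv'))_n|\le2\alpha\|\vv\|_1$ for all $n\notin I$;
\item[(d)] $\|\vv-\vv'\|_\infty\le2R/s$.
\end{enumerate}
Grouping partial solutions by their effect on the other variables is familiar
from dynamic programming on graph decompositions \citep{BTV11}. Here the error
in (c) is proportional to $\|\vv\|_1$. As a result, the total error does not
grow with the number of parts that are exchanged.

\begin{lemma}\label{lem:exch}
Let $\vv,\vv'\in\eta\Z^N$ with $\|\vv\|_1\le R$. Suppose that $\vv_I$ and
$\vv'_I$ are interchangeable on $I$ for every part $I$ of a partition of $[N]$.
Then $\|\vv'\|_1=\|\vv\|_1$. If $\xb+\vv$ is feasible, then so is $\xb+\vv'$,
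and $|G(\xb+\vv')-G(\xb+\vv)|\le\Delta_R$.
\end{lemma}
\begin{proof}
The norm and $\bm t$ are sums over coordinates, so (a) shows that both are
preserved. Replace the parts one at a time. When part $I$ is replaced, the sum
$\ww$ of the other parts vanishes on $I$ and has norm at most $R$. The value of
$\varrho$ changes by
\[
\varrho(\vv'_I)-\varrho(\vv_I)+2\ww^\top\bS(\vv'_I-\vv_I),
\]
which is at most $\alpha R^2/N+4\alpha R\|\vv_I\|_1$ in absolute value. In
total, the second argument of $\Psi$ changes by at most $5\alpha R^2$ and the
first by at most $\alpha R^2$.
\end{proof}

\begin{lemma}\label{lem:class}
There is an integer $T\ge2N$ with
$\log T=\log K(\bS,\alpha)+O(\Lambda^4)$ and the following property. Any subset
of $\cV_I$ can be partitioned into classes of pairwise interchangeable vectors.
If $\|\bmu\|_\infty\le U$, there are at most $T$ classes, and the time taken is
polynomial in $U$ and the size of the subset.
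\end{lemma}
\begin{proof}
First group the vectors by $\|\vv\|_1$, by $\bm t(\xb+\vv)$, by the integer parts
of $N\bmu^\top\vv/(\alpha R^2)$ and $N\varrho(\vv)/(\alpha R^2)$, and by the set
of pairs $(n,v_n)$ with $|v_n|>R/s$. That set has at most $s$ elements, so there
are $U^{O(s)}$ groups when $\|\bmu\|_\infty\le U$. Conditions (a), (b), and (d)
hold within each group. In each group, greedily select a maximal family whose
vectors $(\bS\vv)_{[N]\setminus I}$ are pairwise more than $\alpha\|\vv\|_1$
apart in $\ell_\infty$. It has at most $K(\bS,\alpha)$ members. Assigning each
vector to a member within this distance gives (c).
\end{proof}

\subsection{Algorithm description}

Let $H=\lceil\log_2N\rceil+1$. At level $j\in[H]$, we divide $[N]$ into
consecutive intervals of length $2^{j-1}$, the last of which may be shorter.
Given $\xb$, $R$, and a budget $Q$, the \emph{merging procedure} treats the
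intervals $I$ in increasing order of level.

At level one, the \emph{candidates} of $I$ are all vectors in $\cV_I$. At higher
levels, they are the sums $\uu'+\uu''\in\cV_I$ of vectors kept for the two halves
of $I$; a missing half contributes only $\bm0$. We partition the candidates by
Lemma~\ref{lem:class}. In each class we keep $Q$ vectors, or all of them if
there are fewer, by repeatedly selecting a vector farthest from those already
kept \citep{Gonz85}. Let $\pi_I(\vv)$ be a nearest kept vector in the class of
$\vv$. The \emph{radius} of a class is the largest value of
$\|\vv-\pi_I(\vv)\|_1$ in it. By the selection rule, a class of radius $d>0$
contains $Q+1$ vectors at pairwise distance at least $d$.

Every $\vv\in\cV_{[N]}$ has a \emph{trajectory}
\[
\vv^{(0)}=\vv,\qquad
\vv^{(j)}=\sum_{I\text{ at level }j}\pi_I\bigl(\vv^{(j-1)}_I\bigr)\quad(j\in[H]).
\]
It is well defined because each $\pi_I$ preserves the norm, and it ends at a
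vector kept for $[N]$. Lemma~\ref{lem:exch} applies to each of its steps, in
both directions. Its \emph{length} is $\sum_j\|\vv^{(j)}-\vv^{(j-1)}\|_1$. The
largest length of a trajectory that ends at $\uu$ is computed along with the
kept vectors by
\[
\operatorname{len}_I(\uu)=\max_{\pi_I(\uu'+\uu'')=\uu}
\bigl\{\|\uu-\uu'-\uu''\|_1+\operatorname{len}_{I'}(\uu')
+\operatorname{len}_{I''}(\uu'')\bigr\},
\]
where $I'$ and $I''$ are the halves of $I$. At level one,
$\operatorname{len}_I(\uu)$ is the largest $\|\uu-\vv\|_1$ with
$\pi_I(\vv)=\uu$. Algorithm~\ref{alg:list} uses these lengths as a certificate
that no optimal solution has been lost.

\begin{algorithm}[ht]
\caption{List refinement for Problem~\eqref{prob:lat}}\label{alg:list}
\begin{description}
\item[Step 0 (Input)] Take a target radius $R_0\in[\eta/2,1/2]$ that is a power
of two. Put $Q\leftarrow2$.
\item[Step 1 (Start)] Put $R\leftarrow1$ and $\cL\leftarrow\{\bm0\}$.
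\item[Step 2 (Merging)] Run the merging procedure for each $\xb\in\cL$. Collect
the pairs $(\xb+\uu,\operatorname{len}_{[N]}(\uu))$ for which $\uu$ is kept for
$[N]$ and $\xb+\uu$ is feasible.
\item[Step 3 (Pruning)] Let UB be the least objective value among these pairs.
Delete those whose value exceeds $\text{UB}+(H+1)\Delta_R$.
\item[Step 4 (Certification)] If a remaining length exceeds $R/2$, put
$Q\leftarrow Q^2$ and go to Step 1. Otherwise, let $\cL$ be the set of remaining
points and put $R\leftarrow R/2$.
\item[Step 5 (Output)] If $R=R_0$, return $\cL$. Otherwise, go to Step 2.
\end{description}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:list} terminates for every $\bmu$. Its output satisfies
$\cL\subseteq\cS(3H\Delta_{2R_0})$, and every point of $\cS(\Delta_{R_0})$ is
within distance $R_0$ of $\cL$.
\end{lemma}
\begin{proof}
We claim that at Step 2 every $\x\in\cS(\Delta_R)$ is within distance $R$ of
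some $\xb\in\cL$. This is clear for $R=1$. If it holds for $R$, the trajectory
of $\x-\xb$ leads to a feasible point of value at most $G(\x)+H\Delta_R$. It
follows that $G^\star\le\text{UB}\le G^\star+H\Delta_R$ and that this point
survives Step 3. If the test in Step 4 is passed, the point is within $R/2$ of
$\x$, which proves the claim for $R/2$. All surviving points lie in
$\cS((2H+1)\Delta_R)$. Once $Q$ is so large that no candidate is discarded, all
lengths are zero and no restart occurs.
\end{proof}

\subsection{Running time}

It remains to show that a moderate budget suffices. The next lemma turns a
moderate number of distant vectors into exponentially many separated vectors of
almost equal quality. Its use of random sets of coordinates goes back to
\citet{Dud78}. Let $J=\lceil\log_2(2/\eta)\rceil+1$ and
$\Theta=\{2^i\eta/2\mid 0\le i<J\}$.

\begin{lemma}\label{lem:recomb}
Let $\|\bmu\|_\infty\le U$. Suppose that a class $\mathcal C\subseteq\cV_I$
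contains more than $T^{2J}$ vectors at pairwise distance at least $d>0$. Then
there are a scale $\theta\in\Theta$ with $\theta\le2R/s$, a vector
$\uu\in\mathcal C$, a partition of $I$ into blocks $B$, and $\theta$-separated
sets $\mathcal A_B\subseteq\cV_B$ of vectors interchangeable with $\uu_B$ on
$B$, such that
\[
\sum_B\log|\mathcal A_B|\ge\frac d{96J\theta}.
\]
\end{lemma}
\begin{proof}
The proof is in \ref{app:recomb}.
\end{proof}

Corollary~\ref{cor:iso} limits the size of such families. The radii of the
classes met by a near-optimal trajectory must therefore have a small sum.

\begin{theorem}\label{thm:lat}
Let $\bmu$ have a $\phi$-regular density, where $1\le\phi\le U$. The probability
that $\|\bmu\|_\infty\le U$ and Algorithm~\ref{alg:list} takes more than
\begin{equation}\label{eq:time}
\exp\bigl(O(\Lambda^2\log K(\bS,\alpha)+\Lambda^6)\bigr)
\end{equation}
steps is at most $1/U$.
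\end{theorem}
\begin{proof}
The proof is in \ref{app:lat}.
\end{proof}

\begin{remark}
If $R_0<\eta$, the output contains every optimal solution of
Problem~\eqref{prob:lat}. No convexity has been used. For portfolios traded in
round lots, $\bm t$ can encode buy-in thresholds, polynomially bounded integer
transaction costs, and short positions under a bound on gross exposure. The
mean-variance objective is also of the form $\Psi$.
\end{remark}

\section{Exact solution of the portfolio problem}\label{sec:exact}

We now remove the grid, and then show that sampling supplies the required
randomness.

\subsection{Recovery of the optimal assets}

Let $\hS$ be $C_0$-admissible and $U\ge\max\{N,\phi,1/\gamma\}$. Let $\zeta$ be
the power of two in $(U^{-40}/2,U^{-40}]$, and put $\eta=\zeta^3$. The
restriction of Problem~\eqref{prob:main} to $\eta\Z^N$ is a lattice problem with
$C_1=4C_0^2$, size parameter $4/\eta^2$, and
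\begin{gather*}
\bm t_n(x)=\Bigl(\frac x\eta,\frac{|x|}\eta,\frac{x^2}{\eta^2},
\mathbf 1\{x\ne0\}\Bigr),\qquad
\mathcal T=\{\bm t\mid t_1=t_2=1/\eta,\ t_4\le k\},\\
\Psi(y,v,\bm t)=\frac{\eta^2t_3}{2\gamma}+h\bigl(y,\sqrt{\max\{v,1/C_0\}}\bigr).
\end{gather*}
Since $\log(4/\eta^2)$ is of order $\Lambda=\log U$, the resulting $\alpha$ is of
order $1/(\phi\Lambda^8)$.

A center $\xb$ close to an optimal portfolio reveals the assets in
$A(\xb)=\{n\mid\bar x_n>2\zeta\}$, but it may miss assets with tiny weights. We
call $\xb$ \emph{degenerate} if there are a five-element set
$B\subseteq[N]\setminus A(\xb)$ and numbers $\beta_0,\beta_1$ with
$|\beta_1|\le C_0^3$ such that
\begin{equation}\label{eq:degen}
|\hat\mu_n-\beta_0-\beta_1(\hS\xb)_n|\le U^2\zeta\qquad(\forall n\in B).
\end{equation}
For each $B$, this is a linear feasibility problem of constant size.

\begin{algorithm}[ht]
\caption{Exact algorithm for Problem~\eqref{prob:main}}\label{alg:exact}
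\begin{description}
\item[Step 1 (Listing)] If $\|\hmu\|_\infty>U$, go to Step 3. Otherwise, run
Algorithm~\ref{alg:list} with $R_0=\zeta$. If some $\xb\in\cL$ is degenerate, go
to Step 3.
\item[Step 2 (Convex problems)] For every $\xb\in\cL$ and every $B'\subseteq[N]$
with $|B'|\le4$ and $|A(\xb)\cup B'|\le k$, minimize $G$ over the portfolios
supported on $A(\xb)\cup B'$. Return the best one.
\item[Step 3 (Fallback)] Enumerate all sets of $k$ assets.
\end{description}
\end{algorithm}

The convex problems in Step 2 are the lower-level problems of \citet{KTN23}.

\begin{theorem}\label{thm:smooth}
Suppose that Assumption~\ref{asp:model} holds and that $\hS\succ\bm O$ is fixed
and $C_0$-admissible. Algorithm~\ref{alg:exact} always returns an optimal
solution of Problem~\eqref{prob:main}. If $\hmu$ has a $\phi$-regular density
with $\phi\ge1$, then the probability that $\|\hmu\|_\infty\le U$ and the number
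of steps exceeds the bound~\eqref{eq:time} with $\bS=\hS$ is at most $1/U$.
\end{theorem}
\begin{proof}
The proof is in \ref{app:smooth}.
\end{proof}

\subsection{Sampling error as a perturbation}

For non-Gaussian returns, $\hmu$ and $\hS$ need not be independent. We therefore
condition on the \emph{centered noise}
$(\bm\epsilon_m-\bar{\bm\epsilon})_{m\in[M]}$, where $\bar{\bm\epsilon}$ is the
sample mean of the noise. This fixes $\hS$ and leaves enough randomness in
$\hmu$.

\begin{lemma}\label{lem:sample}
Under Assumption~\ref{asp:market}, let $\bm D$ be diagonal with
$D_{nn}=M^{-1}\sum_m\E\epsilon_{mn}^2$. There are numbers $\delta$ of order
$M^{-1/2}\log^{5/2}M$ and $\phi\ge1$ of order $M^{1/2}\log^{3/2}M$ such that:
\begin{enumerate}
\item[(a)] With probability at least $1-3/M^3$, all entries of
$\hmu-\bar{\bm\psi}$ and of $\hS-\bS^\psi-\bm D$ lie in $[-\delta,\delta]$.
\item[(b)] With probability at least $1-1/M^4$, the conditional density of
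$\hmu$ given the centered noise is at most $e$ times a $\phi$-regular density.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in \ref{app:sample}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $M$ is below a suitable constant, or if $\hS$ is not $6C_0^2$-admissible, we
enumerate all sets of $k$ assets. Admissibility is tested by one
minimum-variance problem. Otherwise, we run Algorithm~\ref{alg:exact} with
$6C_0^2$ in place of $C_0$, with $\phi$ from Lemma~\ref{lem:sample}, and with
$U=M^2+1/\gamma$. The output is always optimal.

For bounded $M$, the cost is bounded. For large $M$, the event in
Lemma~\ref{lem:sample}(a) implies that $\|\hmu\|_\infty\le U$ and that $\hS$ is
$6C_0^2$-admissible and of type $(r,\rho+\delta)$. By Lemma~\ref{lem:cover}, the
exponent in~\eqref{eq:time} is then
\[
O\bigl(r\Lambda^3+\phi^2(\rho+\delta)^2\Lambda^{20}+\Lambda^6\bigr)
=O\bigl(r\Lambda^3+M\rho^2\Lambda^{23}+\Lambda^{28}\bigr).
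\]
Condition on the centered noise, and apply Theorem~\ref{thm:smooth} to the
regular density in Lemma~\ref{lem:sample}(b). The probability of exceeding the
bound is at most $3/M^3+1/M^4+e/U\le1/M$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, the utility and $(\kappa_1,\kappa_2)$ are arbitrary but fixed
subject to Assumption~\ref{asp:model}, and constants may depend on $\kappa_1$.
The idiosyncratic returns are standard Gaussian.

\subsection{Cutting-plane algorithm}

Let $\mathcal Z$ be the set of binary vectors with $k$ ones. For
$\z\in\mathcal Z$, let $f(\z)$ be the minimum of $G$ over portfolios supported on
the assets selected by $\z$. \citet{KTN23} extend $f$ to a convex function by
means of the dual lower-level problem. Each iteration of their algorithm adds an
affine minorant of this extension that is exact at a point of $\mathcal Z$. The
algorithm stops when the resulting lower bound over $\mathcal Z$ is within
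$\varepsilon$ of the best value found. We allow any initial lower bound up to the
relaxation value $\min_{\operatorname{conv}\mathcal Z}f$.

\begin{theorem}\label{thm:cpa}
Let $M>N$ and $\bm\psi_m=f_m\bm1$, where the numbers $f_m$ have sample mean zero
and sample variance one. There is a constant $c>0$ such that the following holds
for large $M$ with probability at least $1-1/M$. For all $\gamma>0$,
$k\le\min\{N/4,\sqrt M/\log^3M\}$, and $\varepsilon\le c/k$, the cutting-plane
algorithm needs at least $(N/(4k))^{k/2}$ iterations.
\end{theorem}
\begin{proof}
The proof is in \ref{app:cpa}.
\end{proof}

For $M=2N$ and the largest permitted $k$, this bound is
$\exp(\Omega(\sqrt N/\log^2N))$. If $1/\gamma$ is polynomially bounded,
Theorem~\ref{thm:main} solves the same instances in $\exp(O(\log^{28}N))$ steps.

\subsection{General algorithms}

The randomized exponential time hypothesis states that 3-SAT with $n$ variables
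has no randomized algorithm running in time $2^{o(n)}$. In the next theorem, an
algorithm is a randomized Turing machine that may read the data to any
precision. It only has to return, with probability at least $2/3$, a feasible
portfolio whose objective value is within $M^{-1/2}$ of the optimum.

\begin{theorem}\label{thm:eth}
Assume the randomized exponential time hypothesis, and consider markets of type
$(r,\rho)$ that satisfy Assumption~\ref{asp:market}, with $M=2N$ and
$\gamma=M^{-2}$.
\begin{enumerate}
\item[(a)] For no $\varepsilon>0$ does an algorithm run in time
$\exp((1+r+M\rho^2)^{1-\varepsilon}\log^{O(1)}M)$. This remains true when
restricted to $r=1$, and when restricted to $\rho=0$.
\item[(b)] No algorithm runs in time polynomial in $M$ for $r=1$ and
$\rho\le M^{-1/2}\log^5M$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in \ref{app:eth}.
\end{proof}

Thus the quantity $r+M\rho^2$, which bounds the number of steps for exact
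optimization, already governs the time needed to optimize up to the sampling
error.

\section{Conclusion}\label{sec:concl}

We studied the exact solution of the cardinality-constrained distributionally
robust portfolio model on sampled data. Under Assumptions~\ref{asp:model}
and~\ref{asp:market}, the difficulty is controlled by the number of factors and
by the size of the remaining covariances relative to the sampling error. The
cardinality does not enter the bound. In particular, the exponential growth of
the cutting-plane algorithm on a one-factor market is caused by its cuts and is
not inherent in the problem.

Several questions remain. Theorem~\ref{thm:eth} conditionally excludes
polynomial time for approximate factor markets, but not for $\rho=0$ and fixed
$r$. We have not treated markets in which long-only risk can be diversified
away. It would also be useful to learn whether grouping interchangeable partial
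portfolios can speed up existing branch-and-cut solvers.

\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

We may assume $0<\rho\le C_1$: for larger $\rho$ take $\bm F=\bm O$, and for
$\rho=0$ the second cover below is a single point. Fix $I$, and write the block
of $\bS$ with rows outside $I$ and columns in $I$ as $\bm F'+\bm E$. Here
$\bm F'$ has rank at most $r$ and entries bounded by $2C_1$, and $\bm E$ has
entries bounded by $\rho$.

The image of the unit $\ell_1$-ball under $\bm F'$ lies in an $\ell_\infty$-ball
of radius $2C_1$ in a subspace of dimension at most $r$. By comparison of
volumes, it is covered by $(1+16C_1/\alpha)^r$ balls of radius $\alpha/4$.

Each $\vv$ in the unit $\ell_1$-ball is the mean of a random vector that is zero
or a signed coordinate vector. Let $\tilde\vv$ be the average of
$i=\lceil32(\rho/\alpha)^2\log(4N)\rceil$ independent copies. By Hoeffding's
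inequality, $\|\bm E(\vv-\tilde\vv)\|_\infty>\alpha/4$ has probability at most
$2N\exp(-i\alpha^2/(32\rho^2))\le1/2$. The image under $\bm E$ is therefore
covered by $(2N+1)^i$ balls of radius $\alpha/4$. The sums of centers from the
two covers give the claim.

\section{Proof of Lemma~\ref{lem:recomb}}\label{app:recomb}

Put $q=T^2$, and let $n_\theta(\ww)$ count the coordinates with
$|w_n|\ge\theta$. Every number in $[\eta,2]$ lies in $[2\theta,4\theta)$ for some
$\theta\in\Theta$. Hence, for $\vv,\vv'\in\cV_I$,
\begin{equation}\label{eq:dyadic}
\|\vv-\vv'\|_1\le\sum_{\theta\in\Theta}4\theta\,n_{2\theta}(\vv-\vv').
\end{equation}

We first choose the scale. Let $\nu_\theta=d/(8J\theta)$. Among the given
vectors, take for each $\theta$ a maximal family $\mathcal P_\theta$ in which
distinct members satisfy $n_\theta(\vv-\vv')\ge\nu_\theta$. Assign to each given
vector $\vv$ a member $\ww\in\mathcal P_\theta$ with
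$n_\theta(\vv-\ww)<\nu_\theta$. Suppose that $|\mathcal P_\theta|\le q$ for all
$\theta$. Since there are more than $q^J$ given vectors, two of them, $\vv$ and
$\vv'$, are assigned the same member at every scale. Then
$n_{2\theta}(\vv-\vv')<2\nu_\theta$ for all $\theta$, and
Eq.~\eqref{eq:dyadic} gives $\|\vv-\vv'\|_1<d$, a contradiction. Thus, for some
$\theta$, there is a family $\mathcal P\subseteq\mathcal C$ of exactly $q$
vectors, any two of which differ by at least $\theta$ in at least
$\nu=\nu_\theta>0$ coordinates. In particular $\nu\le N$, and condition (d)
gives $\theta\le2R/s$.

We next split $I$ into $m=\lceil\nu/(6\log q)\rceil\le N$ blocks so that, on each
block, the restrictions of any two members of $\mathcal P$ differ by at least
$\theta$ in some coordinate. This is immediate if $m=1$. Otherwise
$m\le\nu/(3\log q)$, and we assign the coordinates to blocks independently and
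uniformly. A given pair fails on a given block with probability at most
$e^{-\nu/m}\le q^{-3}$. There are fewer than $q^2N\le q^3$ combinations, so a
suitable partition exists.

For each block $B$, Lemma~\ref{lem:class} divides the $q$ restrictions into at
most $T$ classes. Let $\mathcal A_B(\uu)$ be the class of $\uu_B$. If $\uu$ is
uniform on $\mathcal P$, then $\E\log|\mathcal A_B(\uu)|$ equals $\log q$ minus
the entropy of the class. It is therefore at least
$\log q-\log T=\frac12\log q$. Some $\uu\in\mathcal P$ thus satisfies
\[
\sum_B\log|\mathcal A_B(\uu)|\ge\frac m2\log q\ge\frac\nu{12}
=\frac d{96J\theta}.
\]

\section{Proof of Theorem~\ref{thm:lat}}\label{app:lat}

Since $C_2,\phi,\Lambda\le U$, we have $\alpha\ge U^{-10}$. Until $C_2$ is chosen
below, the implicit constants are therefore independent of it. There are
$O(\Lambda^2)$ pairs $(R,\theta)$ with $R\in[\eta/2,1]$ a power of two and
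$\theta\in\Theta$. We apply Corollary~\ref{cor:iso} and Markov's inequality to
each pair. Outside an event of probability at most $1/U$, the condition
$\|\bmu\|_\infty\le U$ implies that
\begin{equation}\label{eq:good}
\log P_\theta(\cS(6H\Delta_R))
=O\bigl(\Lambda+\Lambda\sqrt{\phi\alpha}\,R/\theta\bigr)
\end{equation}
for all these pairs. We assume $\|\bmu\|_\infty\le U$ and Eq.~\eqref{eq:good},
and show that no restart occurs when $Q\ge T^{2J}$.

Consider a center $\xb$ and a trajectory whose end survives Step 3. By the proof
of Lemma~\ref{lem:correct}, $\xb+\vv^{(H)}\in\cS((2H+1)\Delta_R)$. By
Lemma~\ref{lem:exch}, $\xb+\vv^{(j)}\in\cS((3H+1)\Delta_R)$ for all $j$. Fix a
level $j$. For each interval $I$ at that level, let $d_I$ be the radius of the
class of $\vv^{(j-1)}_I$, so that
$\|\vv^{(j)}-\vv^{(j-1)}\|_1\le\sum_Id_I$. For each $I$ with $d_I>0$,
Lemma~\ref{lem:recomb} provides a scale $\theta_I\le2R/s$, a vector $\uu^I$ in
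that class, blocks $B\subseteq I$, and sets $\mathcal A_B$.

Fix $\theta$. Starting from $\vv^{(j-1)}$, replace the part on $I$ by $\uu^I$ for
every $I$ with $\theta_I=\theta$. Then, on every block $B$ of these intervals,
replace the part by an arbitrary member of $\mathcal A_B$. Two applications of
Lemma~\ref{lem:exch} show that each resulting vector, added to $\xb$, lies in
$\cS((3H+3)\Delta_R)\subseteq\cS(6H\Delta_R)$. These points form a
$\theta$-separated set of size $\prod_B|\mathcal A_B|$. Equation~\eqref{eq:good}
gives
\[
\sum_{I:\,\theta_I=\theta}d_I\le96J\theta\log P_\theta(\cS(6H\Delta_R))
=O\bigl(\Lambda^2\theta+\Lambda^2\sqrt{\phi\alpha}\,R\bigr).
\]
We sum over the scales $\theta\le2R/s$, which add up to at most $4R/s$, and then
over the $H$ levels. The length of the trajectory is
\[
O\bigl(\Lambda^3/s+\Lambda^4\sqrt{\phi\alpha}\bigr)R=O(C_2^{-1/2})R
\]
by Eq.~\eqref{eq:param}. We choose $C_2$ so that this is at most $R/2$. The test
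in Step 4 is then passed.

Consequently, $Q$ never exceeds $T^{4J}$, and there are $O(J\log T)$ restarts.
One merging procedure takes time polynomial in $TQU$ and outputs at most $TQ$
vectors. Each run has $O(\Lambda)$ rounds. The total number of steps is
$(T^{4J+1}U)^{O(\Lambda)}=\exp(O(\Lambda^2\log T+\Lambda^2))$, and
Lemma~\ref{lem:class} gives the bound~\eqref{eq:time}.

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

We may assume $\|\hmu\|_\infty\le U$. Then $G$ is $O(U)$-Lipschitz on $\cX$.

\paragraph*{Correctness}
Let $\x^\star$ be optimal for Problem~\eqref{prob:main}. Since $1/\eta$ is an
integer, we can round its coordinates to adjacent multiples of $\eta$ without
changing their sum or enlarging the support. This moves the point by at most
$N\eta\le\zeta$ and raises $G$ by $O(U^2\zeta^3)\le\Delta_\zeta$. By
Lemma~\ref{lem:correct}, some $\xb\in\cL$ satisfies
$\|\xb-\x^\star\|_1\le2\zeta$. Thus $A(\xb)$ lies in the support of $\x^\star$,
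and $x^\star_n\le4\zeta$ outside $A(\xb)$.

The point $\x^\star$ locally minimizes $G$ among vectors with the same support
and sum. Put $\sigma=(\x^{\star\top}\hS\x^\star)^{1/2}\ge C_0^{-1/2}$. By the
chain rule for a convex function composed with a smooth map, there is a
subgradient $(-a,b)$ of $h$ at $(\hmu^\top\x^\star,\sigma)$ such that
\[
x^\star_n/\gamma-a\hat\mu_n+b(\hS\x^\star)_n/\sigma
\]
is constant on the support. Lemma~\ref{lem:h} gives $a\ge1/C_0$ and
$|b|\le C_0^{3/2}$. Hence, on the support,
\[
\hat\mu_n=\beta_0+\beta_1(\hS\x^\star)_n+x^\star_n/(a\gamma),
\qquad|\beta_1|\le C_0^3 .
\]
For $n$ in the support but outside $A(\xb)$, the left side of
Eq.~\eqref{eq:degen} is at most $2C_0^4\zeta+4C_0U\zeta\le U^2\zeta$. If $\xb$ is
not degenerate, there are at most four such $n$, and Step 2 examines the support
of $\x^\star$. Step 3 is always exact.

\paragraph*{Running time}
By Theorem~\ref{thm:lat}, Algorithm~\ref{alg:list} meets the
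bound~\eqref{eq:time} except with probability $\eta^2/4\le1/(2U)$. The
degeneracy tests and Step 2 take $N^{O(1)}|\cL|$ steps. It remains to bound the
probability that some center is degenerate. Every center has a coordinate of
size at least $1/N>2\zeta$, so we may assume $N\ge6$.

Fix a five-element set $B$, and put $\Delta=U^2\zeta$ and $\theta=U^2\sqrt\zeta$.
Consider the lattice problem with the assets in $B$ removed. Let $\mathcal Y$ be
a maximal $\theta$-separated subset of its $\Delta$-optimal set, chosen by a
fixed rule. This set depends only on the coordinates of $\hmu$ outside $B$. Let
$\mathcal E$ be the event that those coordinates are bounded by $U$. Since
$\phi\Delta\log(4N)=O(\theta^2)$, Corollary~\ref{cor:iso} gives
$\E[|\mathcal Y|\mathbf 1_{\mathcal E}]=O(1/\zeta)$.

Suppose that $\xb\in\cL$ is degenerate with this $B$. Move its weight on $B$ to
its largest coordinate. We obtain a feasible lattice point that vanishes on $B$
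and is within $20\zeta$ of $\xb$. By Lemma~\ref{lem:correct}, its value is at most
$G^\star+3H\Delta_{2\zeta}+O(U\zeta)\le G^\star+\Delta$, so it is
$\Delta$-optimal for the smaller problem. Some $\y\in\mathcal Y$ therefore
satisfies $\|\xb-\y\|_1\le N\theta+20\zeta$. By Eq.~\eqref{eq:degen}, the vector
$\hmu_B\in\R^5$ is within $O(U^3\sqrt\zeta)$ of the span of $\bm1_B$ and
$(\hS\y)_B$.

Condition on the coordinates outside $B$, and fix $\y\in\mathcal Y$. Project
$\hmu_B$ onto a three-dimensional subspace orthogonal to this span. The
logarithm of the projected density is $O(\phi)$-Lipschitz in the Euclidean norm.
Since the density integrates to one, it is bounded by $O(\phi^3)$. The event
above thus has conditional probability
$O((\phi U^3\sqrt\zeta)^3)=O(U^{12}\zeta^{3/2})$. Summing over $\mathcal Y$ and
$B$ gives $O(N^5U^{12}\sqrt\zeta)=O(U^{-3})\le1/(2U)$.

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

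For independent centered variables $Z_m$ and $j\ge2$, symmetrization and the
inequalities of Khintchine and Minkowski give
\begin{equation}\label{eq:mz}
\Bigl\|\sum_mZ_m\Bigr\|_{L^j}\le2\sqrt j\Bigl(\sum_m\|Z_m\|_{L^j}^2\Bigr)^{1/2}.
\end{equation}
We take $j=\lceil5\log M\rceil$.

(a) Consider the at most $3N^2$ averages
\[
\bar\epsilon_n,\qquad
\frac1M\sum_m(\psi_{mn}-\bar\psi_n)\epsilon_{mn'},\qquad
\frac1M\sum_m\epsilon_{mn}\epsilon_{mn'}-D_{nn'} .
\]
By Eq.~\eqref{eq:mz}, the first two kinds have $L^j$-norm $O(j^{3/2}/\sqrt M)$,
and the third has $L^j$-norm $O(j^{5/2}/\sqrt M)$. Each exceeds $e$ times its
norm in absolute value with probability at most $e^{-j}\le M^{-5}$. We have
$\hmu-\bar{\bm\psi}=\bar{\bm\epsilon}$. Each entry of $\hS-\bS^\psi-\bm D$ is a
sum of three of these averages and $-\bar\epsilon_n\bar\epsilon_{n'}$. The last
term is $O(j^3/M)$, which proves (a).

(b) Given the centered noise $e_{mn}=\epsilon_{mn}-\bar\epsilon_n$, the variables
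$\bar\epsilon_n$ are independent, with densities
$q_n(t)\propto\prod_mp_{mn}(e_{mn}+t)$. Hence
\[
(\log q_n)'(\bar\epsilon_n)=S_n:=\sum_m(\log p_{mn})'(\epsilon_{mn}).
\]
The summands are centered because $p_{mn}$ and $p_{mn}'$ are integrable. Put
$\phi=2eC_0j^{3/2}\sqrt M$ and $w_n=\int(|q_n'|/\phi-q_n)_+$. By
Eq.~\eqref{eq:mz},
\[
\E w_n=\E(|S_n|/\phi-1)_+\le\E(|S_n|/\phi)^j\le M^{-5}.
\]
Thus $\sum_nw_n\le1$ with probability at least $1-M^{-4}$.

On this event, let $g_\pm=(\pm q_n'-\phi q_n)_+$ and
\[
A_+(t)=\int_t^\infty g_+(y)e^{-\phi(y-t)}dy,\qquad
A_-(t)=\int_{-\infty}^tg_-(y)e^{-\phi(t-y)}dy .
\]
The function $\tilde q_n=q_n+A_++A_-$ is at least $q_n$ and has integral $1+w_n$.
Its derivative is $(q_n'-g_++g_-)+\phi(A_+-A_-)$, and
$|q_n'-g_++g_-|\le\phi q_n$. Therefore $|\tilde q_n'|\le\phi\tilde q_n$. The
density $\prod_n\tilde q_n/(1+w_n)$ is $\phi$-regular, and
$\prod_n(1+w_n)\le e$. Translating by $\bar{\bm\psi}$ proves (b).

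\section{Proof of Theorem~\ref{thm:cpa}}\label{app:cpa}

The extension of $f$ in \citet{KTN23} is a maximum of functions
$\omega_0-\frac\gamma2\sum_nz_n\omega_n^2$ given by feasible solutions of the
dual lower-level problem. By weak duality, each such solution satisfies
$W(\x)\ge\omega_0-\bm\omega^\top\x$ on $\cX$. We take $\x=\z/k$ and use
$\omega_n/k-\gamma\omega_n^2/2\le1/(2\gamma k^2)$ to obtain
\begin{equation}\label{eq:persp}
f(\z)\le W(\z/k)+\frac1{2\gamma k}\qquad
(\forall\z\in\operatorname{conv}\mathcal Z).
\end{equation}

We work on the event in Lemma~\ref{lem:sample}(a), where
$\bS^\psi+\bm D=\bm1\bm1^\top+\bm I$. Let $g(v)=h(0,\sqrt{1+v})$. By
Lemma~\ref{lem:h}, $W(\x)=g(\|\x\|_2^2)+O(\delta)$ on $\cX$, and $g$ increases on
$[0,1]$ at a rate of at least $c_1=\sqrt\kappa/(3C_0)$. Put
$f_0=g(1/k)+1/(2\gamma k)$. Every feasible portfolio has $\|\x\|_2^2\ge1/k$, so
$f\ge f_0-O(\delta)$ on $\mathcal Z$.

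Let $\z,\z'\in\mathcal Z$ share at most $k/2$ assets, and let $\bar\z$ be their
midpoint. Then $\|\bar\z/k\|_2^2\le3/(4k)$, and Eq.~\eqref{eq:persp} gives
\[
f(\bar\z)\le f_0-c_1/(4k)+O(\delta).
\]
The initial lower bound is at most this value. A cut that is exact at $\z$ is
affine and lies below $f$ at $\bar\z$. Its value at $\z'$ is therefore at most
\[
2f(\bar\z)-f(\z)\le f_0-c_1/(2k)+O(\delta).
\]
Since $k\delta\to0$, the optimality gap exceeds $c_1/(5k)$ as long as some
$\z'\in\mathcal Z$ shares at most $k/2$ assets with every iterate. The fraction
of $\mathcal Z$ that shares more than $k/2$ assets with a given iterate is at
most $2^k(k/N)^{k/2}=(4k/N)^{k/2}$. The theorem follows with $c=c_1/5$.

\section{Proof of Theorem~\ref{thm:eth}}\label{app:eth}

We use the following consequence of the hypothesis, which combines
sparsification \citep{IPZ01}, quasi-linear probabilistically checkable proofs
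\citep{Din07}, and the reductions of \citet{PY91}. There is a constant
$\delta_0>0$ such that, for no $\varepsilon'>0$, a randomized algorithm running
in time $\exp(n^{1-\varepsilon'})$ can decide whether an $n$-vertex graph of
bounded degree has a cut of size at least $w$ or no cut larger than
$(1-\delta_0)w$. Here $w$ is a given number of order $n$.

\paragraph*{A bilinear form with small entries}
We apply the standard Gaussian embedding of $\ell_2$ into $\ell_1$. Let $\bm B$
be a signed edge--vertex incidence matrix, so that
$\|\bm B\uu\|_2^2=4\operatorname{cut}(\uu)$ for sign vectors $\uu$. Let
$\bm\Gamma$ have $n'$ rows of independent standard Gaussian entries, and put
$\bm A=\bm\Gamma\bm B$. For fixed $\uu$, the variable $\|\bm A\uu\|_1$ has mean
$n'\sqrt{8\operatorname{cut}(\uu)/\pi}$ and is
$\sqrt{n'}\|\bm B\uu\|_2$-Lipschitz in $\bm\Gamma$. Take $n'$ to be a large
constant multiple of $n$. By Gaussian concentration and a union bound, with
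probability $1-o(1)$ all $2^n$ variables are within a factor $1\pm\delta_0/10$ of
their means, and the entries of $\bm A$ are bounded by $\bar a=O(\sqrt{\log n})$.
The two cases are then distinguished by any estimate, with additive error
$o(n^{3/2})$, of
\begin{equation}\label{eq:bil}
\max\{\uu'^\top\bm A\uu\mid(\uu,\uu')\in\{-1,0,1\}^{n+n'}\}.
\end{equation}
By bilinearity, this maximum is attained at sign vectors.

\paragraph*{The market}
Let $k=n+n'$, let $M\ge k^4$ be even, and put $N=M/2$ and
$\rho=\sqrt{k/M}\log^4M$. Then $k\rho\to0$. To $\z\in\R^N$ we associate
$(\uu,\uu')=(z_{2i-1}-z_{2i})_{i\in[k]}$. Let $\bm E$ be the symmetric matrix with
$\z^\top\bm E\z=-2\uu'^\top\bm A\uu/\bar a$. Its entries lie in $[-1,1]$ and
vanish outside the first $2k$ assets and on the diagonal. Since $M>N$, we can
compute systematic returns, to any precision, with
\[
\bS^\psi=\bm1\bm1^\top+\bm I+\rho\bm E,\qquad
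\bar\psi_i=0\quad(i\le2k),\qquad\bar\psi_i=-1\quad(i>2k).
\]
After we add Gaussian noise, Assumption~\ref{asp:market} holds for large $n$. The
market has type $(1,\rho)$ and also type $(2k+1,0)$. We work on the event in
Lemma~\ref{lem:sample}(a), on which $W$ is $O(1)$-Lipschitz on $\cX$.

\paragraph*{Decoding}
Let $\x$ be feasible and within $M^{-1/2}$ of optimal, and let $\z\in\mathcal Z$
select a set containing its support. We have
$\|\x\|_2^2=1/k+\|\x-\z/k\|_2^2$. Comparing $G(\x)$ with $G(\z'/k)$ gives
\[
\frac{\|\x-\z/k\|_2^2}{2\gamma}+W(\x)\le W(\z'/k)+M^{-1/2}\qquad
(\forall\z'\in\mathcal Z).
\]
Hence $\|\x-\z/k\|_1=O(\sqrt{k\gamma})=O(\delta)$, and $\z$ minimizes $W(\z/k)$
over $\mathcal Z$ up to $O(\delta)$. If $\z$ selects $i$ assets beyond the first
$2k$, then
\[
W(\z/k)=h\Bigl(-\frac ik,\sqrt{1+\frac2k+\frac{\rho\,\z^\top\bm E\z}{k^2}}\Bigr)
+O(\delta).
\]
By Lemma~\ref{lem:h}, taking $i\ge1$ costs at least $1/(C_0k)-O(\rho+\delta)$, so
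$i=0$. The same lemma then shows that $\z$ minimizes $\z^\top\bm E\z$, among
selections from the first $2k$ assets, up to
$O(k^2\delta/\rho)=O(k^{3/2}\log^{-3/2}M)$. Every sign vector arises from such a
selection. The value $\uu'^\top\bm A\uu$ associated with $\z$ is therefore within
$o(n^{3/2})$ of the maximum~\eqref{eq:bil}, and it decides the instance.

For (a), take $M=2k^4$. Then $1+r+M\rho^2=O(n\log^8n)$ for both types, and the
stated running time would be at most $\exp(n^{1-\varepsilon'})$ for some
$\varepsilon'>0$. For (b), take $M=2\lceil e^{\sqrt k}\rceil$. Then
$\rho\le M^{-1/2}\log^5M$, and time polynomial in $M$ is $\exp(O(\sqrt n))$. Both
conclusions contradict the hypothesis.

\end{document}
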